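\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{formallower}{Theorem 1}
\newtheorem*{formalupper}{Theorem 2}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}

\title{The Order Within a Batch Matters:\\
Three Minimax Rates for Space-Bounded Batched Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
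\maketitle

\begin{abstract}
A batched bandit learner commits to many pulls at once, and their results need not come back in the order in which they were planned. With unlimited memory the order is irrelevant. We show that with limited memory it determines the regret.

Consider $K$ arms, a horizon $T\ge K^3$, $B\ge3$ batches and $W\gtrsim\log T$ bits of memory, and let $\kappa=K/(BW)$. Huang, Lyu, Zhu and Huang proved that near-minimax regret is impossible once $\kappa$ exceeds a large constant. In that regime we determine the minimax regret up to universal constants for three return orders. It is $\Theta((KT^2\log\kappa)^{1/3})$ when results return as planned, $\Theta((KT^2\kappa\log T)^{1/3})$ when they return in random order, and $\Theta(T)$ when they return sorted by reward, as survival times do. Up to a logarithmic factor, random order is the worst order that does not depend on the rewards. The main step is to show that, in random order, the information bottleneck between batches combines with a second bottleneck inside each batch.
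\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner pulls one of $K$ arms in each of $T$ rounds. Arm $i$ has unknown mean $\mu_i$, and a learner that pulls $a_1,\dots,a_T$ is judged by the expectation of
\[
\Reg_T:=\sum_{t=1}^T(\mu^\star-\mu_{a_t}),\qquad \mu^\star:=\max_i\mu_i .
\]
The optimal rate $\widetilde O(\sqrt{KT})$ can be reached with very few batches \cite{PRCS16,GHRZ19}, or with very little memory \cite{LPSY18}. Huang, Lyu, Zhu and Huang \cite{HLZH26} showed that the two cannot be combined: with $B$ batches and $W$ bits, this rate requires $BW=\Omega(K)$.

In their model the learner reads the results of a batch one at a time, in the order in which it planned the pulls. It can therefore finish with one arm before starting on the next, and evaluate any number of arms with a single counter. But batches are often used because the pulls run in parallel, and parallel experiments do not finish in a prescribed order. We ask: \emph{does the order in which a batch returns its results affect the achievable regret?}

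The question arises only when both constraints are present. A fully adaptive learner has nothing to reorder, and a learner with unlimited memory can store the batch and sort it.

\paragraph{Return orders.}
Every result carries the name of its arm, and every result arrives before the next batch is planned. Only the order varies. In \emph{planned order}, the model of \cite{HLZH26}, results arrive as scheduled. In \emph{random order} they are uniformly shuffled, which happens when the pulls start together and have i.i.d.\ response times unrelated to arms and rewards. In \emph{sorted order} they arrive by increasing reward, which happens when the reward is itself a duration, such as a time to failure.

Our results are stated in terms of the factor by which the learner falls short of the threshold of \cite{HLZH26},
\[
\kappa:=\frac{K}{BW}.
\]

\begin{theorem}[Informal]\label{thm:lower}
For long horizons and $\kappa$ above a large constant, every algorithm with $B$ batches and $W$ bits has worst-case regret at least of the following order.
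\begin{center}
\begin{tabular}{ccc}
\toprule
planned order & random order & sorted order\\
\midrule
$(KT^2\log\kappa)^{1/3}$ & $(KT^2\kappa\log T)^{1/3}$ & $T$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

\begin{theorem}[Informal]\label{thm:upper}
All three rates are attained up to universal constants. Moreover, one algorithm attains the random-order rate, up to a factor $\log^{2/3}T$, under every order that does not depend on the rewards.
\end{theorem}

The formal statements are in Sections~\ref{sec:lower} and~\ref{sec:upper}. As an example, take $T=K^3$ and polylogarithmic $B$ and $W$. Ignoring logarithms, the unconstrained regret is $T^{6/9}$, and the three orders give $T^{7/9}$, $T^{8/9}$ and $T$.

\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{A tight trade-off in random order.} The regret scales as $(BW)^{-1/3}$, and we determine it including the logarithmic factor. The same argument shows that regret $O(\sqrt{KT})$ in random order requires $BW=\Omega(K\log T)$, a whole counter per arm (Corollary~\ref{cor:exact}).
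\item \textbf{The exact rate in the original model.} Optimizing the free constant in \cite[Theorem~1]{HLZH26} gives $\Omega((KT^2)^{1/3})$, while explore-then-commit gives $O((KT^2\log K)^{1/3})$. We close this gap: the correct logarithm is $\log\kappa$.
\item \textbf{An all-or-nothing transition in sorted order.} Here $BW=\Omega(K)$ is necessary even for sublinear regret.
\end{itemize}

\begin{remark}\label{rem:above}
The polynomial separations disappear slightly above the threshold. For $S\in[K]$, the algorithm of \cite[Theorem~2]{HLZH26} has regret $\widetilde O(\sqrt{KT})$ with $O(S\log T)$ bits and $O((K/S)(\log\log T)^2)$ batches. From each batch it needs only the reward totals of at most $S$ arms chosen beforehand, so it works in any order. In sorted order, a polylogarithmic increase in $B$ can thus take the regret from $\Theta(T)$ to $\widetilde O(\sqrt{KT})$.
\end{remark}

\subsection{Technical Overview}

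\paragraph{The hard family.}
For planned and random order we use the construction of \cite{HLZH26}. A random half of the arms are good, with mean $1/2$, and the others have mean $0$. One good arm may then be improved by $\delta/2$. A learner that misses the improved arm pays order $\delta T$, while a learner that searches for it also pulls bad arms.

\paragraph{Planned order.}
The plans carry at most $BW$ bits about the data, or $1/\kappa$ bits per arm. So whether a typical arm is pulled more than $n$ times is almost independent of its type and of its first $n$ rewards. This near-independence survives a change of measure as long as $n\delta^2\le\frac12\log\kappa$. To find the improved arm, the learner must then pull many bad arms $n$ times.

\paragraph{Random order: two bottlenecks.}
Call the $h\approx K/(8B)$ most pulled arms of batch $b$ \emph{heavy}, and let $m_b$ be the smallest count among them. Most arms are never heavy, so the improved arm usually has to be noticed while it has at most $m_b$ pulls in batch $b$.

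Inside the batch, shuffling spreads these pulls over the whole stream. We show that the final state then has total divergence about $W\delta^2m_b/\log T$, summed over all choices of the improved arm that are not heavy. Noticing a typical arm therefore requires $\sum_bm_b\gtrsim K\log T/(W\delta^2)$.

Between batches, the heavy set is selected by $W$ bits, and $W$ is much smaller than $h$. A quarter of the heavy arms are therefore bad, and the regret is at least of order $h\sum_bm_b\gtrsim K\kappa\log T/\delta^2$. Balancing this against $\delta T$ gives the rate.

\paragraph{Sorted order.}
If each arm mixes a low and a high reward, the learner sees all the low parts before any high part. Combining the two parts arm by arm is a set-disjointness problem.

\paragraph{Upper bound intuition.}
In random order, each batch pulls about $K/B$ arms, and the learner watches about $W/\log T$ of them at a time. All arms of the batch remain available throughout the stream, so the learner can choose adaptively which ones to watch. Small knockout tournaments use this freedom to avoid the cost of a union bound.

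\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} defines the model. Section~\ref{sec:lower} contains the lower bounds, Section~\ref{sec:upper} the algorithms, and Section~\ref{sec:conclusion} some open questions.

\section{Related Work}\label{sec:related}

\paragraph{Limited adaptivity.}
Batched regret with unlimited memory is studied in \cite{PRCS16,GHRZ19}. Feedback also arrives out of order in delayed bandits \cite{JGS13}, where Lancewicki et al.\ \cite{LSKM21} distinguish delays that depend on the reward from those that do not. There the learner must decide while some observations are missing. In our model no observation is missing at any decision.

\paragraph{Space-bounded learning.}
Small-memory bandit algorithms appear in \cite{LPSY18,AW20}, and the effect of input order is a classical topic in data streams \cite{GM09}. Our bound inside a batch, Lemma~\ref{lem:stream}, builds on two ideas. One is from Shamir's hide-and-seek problem \cite{Sha14}: a small state says little about a typical one of many coins. The other is from the coin problem of Braverman, Garg and Woodruff \cite{BGW20}, extended in \cite{BGLWWZ24}: tracking a sum of coins needs logarithmically many bits, as seen from the information that the current state holds about each past coin. Those papers also prove direct-sum theorems for several coins. We need a divergence bound that can be added over adaptively chosen, uneven batches, so we give a self-contained proof.

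\paragraph{Our setting.}
The joint model, the hard family, the entropy bound on boundary states and the restriction of a change of measure to the first $n$ pulls all come from \cite{HLZH26}. Lyu and Huang \cite{LH26} determine the minimax regret of Lipschitz bandits in the same model, up to logarithmic factors. Both papers use planned order. We know of no earlier study of the return order within a batch under a memory constraint.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Logarithms are natural unless a base is shown, and information is measured in nats. We write $\|X\|:=(\E X^2)^{1/2}$, and $N_j$ is the total number of pulls of arm $j$. There are $K\ge2$ arms, with reward distributions on $[0,1]$. Our main results assume
\begin{equation}\label{eq:regime}
B\ge3,\qquad W\ge C_0\log T,\qquad \kappa\ge C_0,\qquad T\ge K^3,
\end{equation}
where $C_0$ is a sufficiently large universal constant. These conditions force $K$ and $T$ to be large, and they imply
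\begin{equation}\label{eq:size}
K\kappa\log T\le K^2\le T^{2/3}.
\end{equation}

\subsection{Space-bounded batched bandits with a return order}
As in \cite{HLZH26}, the learner has a state $M_t$ with at most $2^W$ values, starting from a fixed $M_0$. It has free access to the clock and to a random seed $U$. The batch boundaries are $0=t_0<t_1<\dots<t_B=T$. Batch $b$ proceeds as follows.
\begin{enumerate}
\item As a function of $(b,t_{b-1},M_{t_{b-1}},U)$, the learner chooses $t_b$ and a \emph{plan} $(a_t)_{t_{b-1}<t\le t_b}$.
\item Each planned pull draws an independent reward $r_t$ from arm $a_t$.
\item A \emph{return rule} permutes the pairs $(a_t,r_t)$ of the batch into a sequence $(A_t,R_t)$.
\item The state is updated by $M_t=\phi_t(M_{t-1},U,A_t,R_t)$ for $t_{b-1}<t\le t_b$.
\end{enumerate}
This is the \emph{adaptive-grid} model. The grid is \emph{static} if all boundaries are fixed in advance. Our lower bounds also allow $\phi_t$ to depend on $(b,t_{b-1},M_{t_{b-1}})$, so the current plan may be read for free.

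A return rule may use the pairs of the batch and its own independent randomness. \emph{Planned order} is the identity. \emph{Random order} is a fresh uniform permutation. \emph{Sorted order} lists the pairs by increasing reward, with ties in planned order. A rule is \emph{oblivious} if it uses only the plan and its own randomness.

Let $\Pi:=(M_{t_1},\dots,M_{t_{B-1}})$. By induction on $b$, under any return rule,
\begin{equation}\label{eq:boundary}
(U,\Pi)\text{ determines the grid and all plans},\qquad H(\Pi)\le BW\log2 .
\end{equation}

\section{Lower Bounds on Regret under the Three Return Orders}\label{sec:lower}

Fix an adaptive-grid algorithm with $B$ batches and $W$ bits. Let $\cR$ be the supremum over instances of its expected regret.

\begin{formallower}[Formal]
Assume \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] Under every return rule, including planned order, $\cR\ge\frac1{32}(KT^2\log\kappa)^{1/3}$.
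\item[(b)] In random order, $\cR\ge\frac1{3200}(KT^2\kappa\log T)^{1/3}$.
\item[(c)] In sorted order, $\cR\ge T/18$.
\end{enumerate}
\end{formallower}

\begin{definition}[Hard family]\label{def:family}
For $G\subseteq[K]$, the instance $\nu_G$ gives the arms in $G$ the law $\Ber(1/2)$ and the other arms the law $\Ber(0)$. For $j\in G$ and $\delta\in(0,1]$, the instance $\nu_{G,j}$ changes arm $j$ to $\Ber((1+\delta)/2)$. The \emph{base mixture} runs the algorithm on $\nu_G$ for a uniformly random subset $G$.
\end{definition}

\paragraph{Proof roadmap.}
Section~\ref{sec:planned} proves (a). Section~\ref{sec:stream} bounds what a small state can extract from one interleaved stream, and Section~\ref{sec:random} combines this with the constraint between batches to prove (b). Section~\ref{sec:sorted} proves (c).

\subsection{A Lower Bound for Every Return Rule}\label{sec:planned}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
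Append the randomness of the return rule to $U$. Set
\[
n:=\bigl\lceil (T/K)^{2/3}(\log\kappa)^{1/3}\bigr\rceil,\qquad
\delta:=\sqrt{\frac{\log\kappa}{2n}} .
\]
By \eqref{eq:regime}, $n\le T/2$ and $\delta\le1$.

Realize the base mixture $\P$ with independent fair bits $X_j=\ind\{j\in G\}$ and independent uniform signs $\xi_{j,\ell}$. The $\ell$-th planned pull of arm $j$ has reward $X_j(1+\xi_{j,\ell})/2$. Let $\P_j$ be obtained by setting $X_j=1$ and giving the signs of arm $j$ mean $\delta$. This is a mixture of the instances $\nu_{G,j}$. Define
\[
Z_j:=(X_j,\xi_{j,1},\dots,\xi_{j,n}),\qquad F_j:=\{N_j>n\}.
\]

\paragraph{1. The event $F_j$ is nearly independent of $Z_j$.}
Let $f_j:=\P(F_j\mid U,Z_j)-\P(F_j\mid U)$. Pinsker's inequality and \eqref{eq:boundary} give
$2\|f_j\|^2\le I(\ind_{F_j};Z_j\mid U)\le I(\Pi;Z_j\mid U)$.
The $Z_j$ are independent given $U$, so the right-hand sides sum to at most $H(\Pi)$. By Cauchy--Schwarz,
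\begin{equation}\label{eq:nearind}
\frac1K\sum_j\|f_j\|\le\kappa^{-1/2}.
\end{equation}

\paragraph{2. Change of measure.}
The first plan that takes the count of arm $j$ above $n$, if there is one, is made before any reward of that arm beyond the $n$-th is seen. So $F_j$ does not depend on $(\xi_{j,\ell})_{\ell>n}$, and
\[
\P_j(F_j)-\P(F_j\mid X_j=0)=\E[\Gamma_j\ind_{F_j}],\qquad
\Gamma_j:=2X_j\prod_{\ell\le n}(1+\delta\xi_{j,\ell})-2(1-X_j).
\]
The variable $\Gamma_j$ is a function of $Z_j$, has mean zero, and is independent of $U$. Hence $\E[\Gamma_j\ind_{F_j}]=\E[\Gamma_jf_j]$. Also $\|\Gamma_j\|^2=2(1+\delta^2)^n+2\le4\sqrt\kappa$. With \eqref{eq:nearind}, this gives
\begin{equation}\label{eq:transfer}
\frac1K\sum_j\P_j(F_j)\le\frac1K\sum_j\P(F_j\mid X_j=0)+2\kappa^{-1/4}.
\end{equation}

\paragraph{3. Regret.}
Under $\P_j$, the regret outside $F_j$ is at least $(T-n)\delta/2\ge\delta T/4$. Thus $\P_j(F_j)\ge1-4\cR/(\delta T)$. Under $\P$, each arm $j\notin G$ for which $F_j$ holds costs at least $n/2$, unless $G=\emptyset$. Thus
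\[
\cR\ge\frac n2\Bigl(\frac12\sum_j\P(F_j\mid X_j=0)-K2^{-K}\Bigr).
\]
Substituting both bounds in \eqref{eq:transfer} yields
\[
1\le\frac{4\cR}{\delta T}+\frac{4\cR}{nK}+2^{1-K}+2\kappa^{-1/4}.
\]
The last two terms sum to at most $1/2$. Therefore $\cR\ge\frac1{16}\min\{\delta T,nK\}\ge\frac1{32}(KT^2\log\kappa)^{1/3}$.
\end{proof}

\subsection{The Information Bottleneck inside a Batch}\label{sec:stream}

We use Hardy's inequality \cite[Theorem~326]{HLP52}: for nonnegative $x_1,x_2,\dots$,
\begin{equation}\label{eq:hardy}
\sum_{\tau\ge1}\Bigl(\frac{x_1+\dots+x_\tau}{\tau}\Bigr)^2\le4\sum_{i\ge1}x_i^2 .
\end{equation}

\begin{lemma}[Interleaved streams]\label{lem:stream}
Let $L,\lambda,Q$ be positive integers, and let $0<\delta\le1/(2\lambda Q)$. A finite sequence of positions is cut into $L$ consecutive, possibly empty, slots. Some positions carry a label in $[K]$, and no label occurs more than $\lambda$ times in a slot. A deterministic machine with at most $2^W$ states, a fixed initial state and position-dependent transitions reads an independent sign $\xi_u$ at each position $u$.

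Let $p_0$ be the law of the final state when all signs are uniform. Let $p_j$ be its law when the signs labelled $j$ have mean $\delta$ and the others are uniform. Then
\[
\sum_{j=1}^K\KL(p_0\|p_j)\le\frac{16\,W\lambda\delta^2(L+Q)}{\log(Q+1)} .
\]
\end{lemma}

\begin{proof}
All expectations are under uniform signs. Add empty slots with indices below $1$ and above $L$, and let $S_t$ be the state after slot $t$. For $1\le\tau\le Q$, the \emph{window} $(t,\tau)$ consists of the slots $t-\tau+1,\dots,t$. Let $\Lambda_j$ be the product of $1+\delta\xi_u$ over the positions of the window labelled $j$, and put
\[
\ell_j:=\E[\Lambda_j\mid S_{t-\tau},S_t],\qquad D(t,\tau):=\sum_j\|\ell_j-1\|^2 .
\]
The product has at most $\lambda Q$ factors. So it lies in $[1/2,\sqrt e]$, as do all its partial products.

\paragraph{1. Every window length gives a bound.}
The variable $\ell_j$ is the ratio of the transition probabilities from $S_{t-\tau}$ to $S_t$ under the biased and the uniform law. We have $\E\ell_j=1$, and $x-\log(1+x)\le x^2$ for $x\ge-1/2$. The conditional divergence of this transition is therefore $\E[-\log\ell_j]\le\|\ell_j-1\|^2$.

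Fix $\tau$ and a residue class modulo $\tau$. The windows $(t,\tau)$ with $t$ in this class and $1\le t<L+\tau$ tile the stream. The states at their ends form a Markov chain under each law. By data processing and the chain rule, $\Sigma:=\sum_j\KL(p_0\|p_j)$ is at most the sum of $D(t,\tau)$ over these windows. Adding over the $\tau$ residue classes gives
\begin{equation}\label{eq:tiling}
\tau\,\Sigma\le\sum_{t=1}^{L+Q}D(t,\tau).
\end{equation}

\paragraph{2. The window lengths share the same $W$ bits.}
Fix $t$ and let $v_u:=\E[\xi_u\mid\xi_{<u},S_t]$, which does not depend on $\tau$. By Pinsker's inequality and the chain rule,
\[
\sum_u\|v_u\|^2\le2\sum_uI(\xi_u;S_t\mid\xi_{<u})\le2W\log2 .
\]
Let $\alpha_{j,i}^2$ be the sum of $\|v_u\|^2$ over the positions of slot $i$ labelled $j$. Let $\alpha_i^2:=\sum_j\alpha_{j,i}^2$, so that $\sum_i\alpha_i^2\le2W\log 2$.

Telescoping the product gives $\Lambda_j-1=\delta\sum_u\Lambda_{j,<u}\,\xi_u$. Here $u$ ranges over the positions of the window labelled $j$, and $\Lambda_{j,<u}$ is the partial product before $u$. Both $\Lambda_{j,<u}$ and $S_{t-\tau}$ are functions of $\xi_{<u}$. The tower property therefore gives
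\[
\ell_j-1=\delta\sum_u\E[\Lambda_{j,<u}\,v_u\mid S_{t-\tau},S_t].
\]
Conditional expectation does not increase $\|\cdot\|$. Applying Cauchy--Schwarz within each slot, we obtain
\[
\|\ell_j-1\|\le\delta\sqrt e\sum_u\|v_u\|\le\delta\sqrt{e\lambda}\sum_{i=t-\tau+1}^t\alpha_{j,i}.
\]
The triangle inequality in $\mathbb R^K$ now gives $D(t,\tau)\le e\lambda\delta^2(\alpha_{t-\tau+1}+\dots+\alpha_t)^2$. By \eqref{eq:hardy},
\begin{equation}\label{eq:scales}
\sum_{\tau=1}^Q\frac{D(t,\tau)}{\tau^2}\le4e\lambda\delta^2\cdot2W\log2\le16\,W\lambda\delta^2 .
\end{equation}

\paragraph{3. Conclusion.}
Divide \eqref{eq:tiling} by $\tau^2$, sum over $\tau\le Q$, and apply \eqref{eq:scales} for each $t$. The claim follows because $\sum_{\tau\le Q}1/\tau\ge\log(Q+1)$.
\end{proof}

\subsection{From Information to Regret in Random Order}\label{sec:random}

Assume $K\ge16B$ and let $h:=\lfloor K/(8B)\rfloor$, so that $h\ge2$ and $h\ge K/(16B)$. The \emph{heavy set} $\cH_b$ consists of the $h$ arms with the largest counts in the plan of batch $b$. Counts may be zero, and ties are broken by index. Let $m_b$ be the smallest count in $\cH_b$. Every arm outside $\cH_b$ has at most $m_b$ pulls in the batch, and
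\begin{equation}\label{eq:trivial}
h\sum_bm_b\le T .
\end{equation}
Let $\bar m$ be the expectation of $\sum_bm_b$ under the base mixture. The next two lemmas show that both small and large values of $\bar m$ cause regret.

\begin{lemma}[Small counts miss the improved arm]\label{lem:miss}
Consider random order with $16B\le K\le T$ and $T$ sufficiently large. If $0<\delta\le T^{-1/10}$ and
\begin{equation}\label{eq:condition}
\frac{320\,W(6\delta^2\bar m+B\delta)}{K\log T}\le\frac1{32},
\end{equation}
then $\cR\ge\delta T/32$.
\end{lemma}

\begin{proof}
Let $\lambda:=\lceil3\log_2T\rceil$ and $Q:=\lfloor1/(2\lambda\delta)\rfloor$. For large $T$ we have $Q\ge1$ and $\log(Q+1)\ge\frac1{20}\log T$.

\paragraph{1. Slots.}
Let $L_b:=\max\{1,\lceil6m_b/\lambda\rceil\}$, which is at most $t_b-t_{b-1}$. Send each pull of batch $b$ to an independent uniform slot in $[L_b]$, shuffle each slot, and concatenate the slots. By symmetry this produces a uniform permutation. Let $\sigma_b$ record these choices, which we make before drawing the rewards of the batch.

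Call the batch \emph{regular} if no arm outside $\cH_b$ has more than $\lambda$ pulls in one slot. Given the past, the batch is irregular with probability at most
\[
KL_b\binom{m_b}{\lambda}L_b^{-\lambda}\le KL_b(e/6)^\lambda\le KL_bT^{-3}.
\]
Since $\sum_bL_b\le T$, all batches are regular with probability at least $1-1/T$.

\paragraph{2. Switching off the improvement.}
Fix $G$ and $j\in G$. Let $\P_G$ and $\P_{G,j}$ be the laws of the record $(U,\sigma_1,M_{t_1},\dots,\sigma_B,M_{t_B})$ under $\nu_G$ and $\nu_{G,j}$. Define a third law $\widetilde\P_{G,j}$ by giving arm $j$ mean $(1+\delta)/2$ in regular batches with $j\notin\cH_b$, and mean $1/2$ in all other batches. Let
\[
E_j:=\{\text{every batch is regular and }j\notin\cH_1\cup\dots\cup\cH_B\}.
\]
Along every record in $E_j$, the laws $\P_{G,j}$ and $\widetilde\P_{G,j}$ have the same transition probabilities. Hence $\P_{G,j}(E_j)=\widetilde\P_{G,j}(E_j)$.

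\paragraph{3. Divergence.}
Given the earlier record, $\sigma_b$ has the same law under $\P_G$ and $\widetilde\P_{G,j}$. Now condition on the record up to and including $\sigma_b$. If the batch is irregular, $M_{t_b}$ also has the same law under both. If it is regular, the learner is a machine as in Lemma~\ref{lem:stream}: the positions of arms in $G\setminus\cH_b$ are labelled by their arm, the other positions are unlabelled, and the signs at bad arms are ignored. We have
\[
\lambda(L_b+Q)\le6m_b+2\lambda Q\le6m_b+1/\delta .
\]
In the chain rule for $\KL(\P_G\|\widetilde\P_{G,j})$, the conditioning is averaged under $\P_G$ for every $j$. We may therefore sum over $j$ within each batch and apply the lemma. Averaging over $G$ and using \eqref{eq:condition} gives
\begin{equation}\label{eq:avgkl}
\frac1K\,\E\sum_{j\in G}\KL(\P_G\|\widetilde\P_{G,j})
\le\frac{320\,W(6\delta^2\bar m+B\delta)}{K\log T}\le\frac1{32}.
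\end{equation}

\paragraph{4. Regret.}
At most $Bh\le K/8$ arms are ever heavy, so
\[
\frac1K\,\E\sum_{j\in G}\P_G(E_j)\ge\frac12-\frac18-\frac1T\ge\frac14 .
\]
By \eqref{eq:avgkl} and the inequalities of Pinsker and Jensen, replacing $\P_G$ by $\widetilde\P_{G,j}$ lowers the left side by at most $\sqrt{1/64}=1/8$. Some pair $(G,j)$ thus has $\P_{G,j}(E_j)\ge1/8$. On $E_j$ we have $N_j\le\sum_bm_b\le T/2$, by \eqref{eq:trivial}. Every pull of another arm costs at least $\delta/2$, so $\cR\ge\frac18\cdot\frac T2\cdot\frac\delta2$.
\end{proof}

\begin{lemma}[Large counts fall on bad arms]\label{lem:heavy}
Under \eqref{eq:regime}, $h\bar m\le8\cR+2$.
\end{lemma}

\begin{proof}
Condition on $U$. The set $\cH_b$ is a function of $(b,t_{b-1},M_{t_{b-1}})$. It therefore belongs to a family of at most $T^22^W\le2^{3W}$ sets of size $h$, and this family does not depend on $G$. By Hoeffding's inequality, a fixed set of size $h$ has fewer than $h/4$ arms outside $G$ with probability at most $e^{-h/8}$.

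Since $h\ge\kappa W/16$, we have $2^{3W}e^{-h/8}\le1/T$. Also $\P(G=\emptyset)=2^{-K}\le1/T$. So with probability at least $1-2/T$, every heavy set contains at least $h/4$ arms of gap $1/2$, and then $\Reg_T\ge\frac h8\sum_bm_b$. On the remaining event, use \eqref{eq:trivial}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\delta:=\frac1{100}(K\kappa\log T/T)^{1/3}$, which is at most $T^{-1/9}$ by \eqref{eq:size}. Suppose that $\cR<\delta T/32$. Lemma~\ref{lem:heavy} gives $h\bar m\le\delta T/4+2\le\delta T/2$, so $\bar m\le8B\delta T/K$. The left side of \eqref{eq:condition} is then at most
\[
\frac{320}{\kappa\log T}\Bigl(\frac{48\,\delta^3T}{K}+\delta\Bigr)
=0.01536+\frac{320\,\delta}{\kappa\log T}\le\frac1{32}.
\]
Lemma~\ref{lem:miss} gives a contradiction. Hence $\cR\ge\delta T/32$, which is the claimed bound.
\end{proof}

Lemma~\ref{lem:miss} remains informative above the threshold $BW\asymp K$.

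\begin{corollary}[A counter per arm]\label{cor:exact}
Suppose that $T\ge K^3$, $W\ge C_0\log T$ and $BW\le K\log T$. In random order, $\cR=\Omega(\sqrt{KT\kappa\log T})$. Consequently, for such $T$ and $W$, regret $O(\sqrt{KT})$ requires $BW=\Omega(K\log T)$.
\end{corollary}

\begin{proof}
The hypotheses give $K\ge C_0B$ and $1\le\kappa\log T\le K$. By \eqref{eq:trivial}, $\bar m\le16BT/K$. Take $\delta:=\frac1{2000}\sqrt{K\kappa\log T/T}\le T^{-1/6}$. The left side of \eqref{eq:condition} is at most $320\cdot96/2000^2+320\delta\le1/32$, so Lemma~\ref{lem:miss} applies.
\end{proof}

\subsection{Linear Regret in Sorted Order}\label{sec:sorted}

In \emph{unique disjointness}, Alice holds $x\in\{0,1\}^K$ and Bob holds $y\in\{0,1\}^K$. They are promised that at most one index $j$ has $x_j=y_j=1$, and must decide whether there is one. Every public-coin protocol with error at most $1/3$ on each input sends $\Omega(K)$ bits in the worst case \cite{KS92,Raz92}.

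\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Given $(x,y)$, let arm $i$ pay $x_i/3$ or $(2+y_i)/3$, each with probability $1/2$. Its mean is $1/3+(x_i+y_i)/6$. If $x_j=y_j=1$, then every other arm has gap at least $1/6$.

The players simulate the algorithm, taking $U$ from their public coins. At the start of a batch both know the state, and hence the plan. A public fair coin assigns each pull to Alice, who supplies the low reward, or to Bob, who supplies the high one. In sorted order, all of Alice's pairs precede all of Bob's. Alice sorts and processes her pairs and sends the state to Bob, who does the same and sends the state back. The simulation is exact and uses $O(BW)$ bits.

Finally, the players choose a public uniform round $t$ and exchange $x_{a_t}$ and $y_{a_t}$. They report an intersection if both bits are $1$. They never err on disjoint inputs. If the inputs meet at $j$, they err with probability $\E[T-N_j]/T\le6\cR/T$. So $\cR<T/18$ would imply $BW=\Omega(K)$, which contradicts $\kappa\ge C_0$.
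\end{proof}

\section{Upper Bounds under the Three Return Orders}\label{sec:upper}

The upper bound $T$ in sorted order is trivial. We give three algorithms for the remaining claims.

\subsection{Algorithm Description}

Each algorithm explores on a fixed grid, keeps the arm with the highest \emph{score} seen so far, and then plays that arm until time $T$. Spare batch boundaries are placed inside this last phase. Using the seed, each reward $R_t$ is first replaced by a bit with mean $R_t$. A sum of rewards then takes $O(\log T)$ bits. We set $w:=\lfloor W/(C_1\log T)\rfloor$ for a universal constant $C_1\le C_0$ that is fixed in Lemma~\ref{lem:resources}.

\paragraph{Algorithm P (planned order).}
Let $g:=\lceil\kappa^2\rceil$, $s:=\lceil(T/(K\log\kappa))^{2/3}\rceil$ and $\eta:=1/\log T$. Split the arms into $\lceil K/g\rceil$ \emph{groups} of at most $g$ arms. Split the groups into at most $B-2$ \emph{blocks}, each with at most $\lceil K/(g(B-2))\rceil$ groups. The pulls used for one estimate are always consecutive.
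\begin{enumerate}
\item \emph{Pilot.} Batch $1$ starts by pulling every arm $s$ times. Keep the empirical leader $a^\circ$ and its empirical mean $\widehat\mu^\circ$.
\item \emph{Screening.} Batch $b$ ends by pulling each arm of block $b$ exactly $s\lceil\log(2g)\rceil$ times. The \emph{delegate} of a group is its empirical leader if that arm's empirical mean is at least $\widehat\mu^\circ-2\eta$. Otherwise the delegate is $a^\circ$.
\item \emph{Scoring.} Batch $b+1$ starts by pulling each delegate of block $b$ exactly $s\lceil\log(2K)\rceil$ times. The empirical mean of these pulls is its score.
\end{enumerate}

\paragraph{Algorithm R (random order).}
Let $g$ be the least power of two that is at least $\log(2K)$, and set
\[
V:=151\,g\Bigl\lceil\frac{K}{gw(B-1)}\Bigr\rceil,\qquad
s:=\bigl\lceil(T/(KV))^{2/3}\bigr\rceil .
\]
Split the arms into $\lceil K/g\rceil$ groups of at most $g$ arms. Split the groups into at most $B-1$ blocks, each with at most $\lceil K/(g(B-1))\rceil$ groups. Batch $b$ pulls each arm of block $b$ exactly $2sV$ times. Cut its returned stream into $V$ \emph{segments} of equal length. To \emph{watch} an arm during a segment is to add up its first $s$ rewards there, counting missing rewards as zero.

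The groups of the block are processed $w$ at a time. Each group runs a knockout tournament whose matches lengthen with the level, a standard device in noisy selection \cite{FRPU94,AW20}.
\begin{enumerate}
\item \emph{Tournament.} Place the arms at the leaves of a complete binary tree with $g$ leaves, with byes for missing arms. Play the matches in depth-first order. A match at height $r\ge1$ watches both contestants for $r^4$ new segments, and the larger sum wins.
\item \emph{Scoring.} Watch the champion for $g$ new segments. Its empirical mean is its score.
\end{enumerate}
Since $\sum_{r\ge1}r^42^{-r}=150$, a group needs at most $151g$ segments. So $V$ segments suffice for the block.

\paragraph{Algorithm O (any oblivious rule).}
This algorithm uses the sample-and-hold idea of \cite{EV02}. Set
\[
d:=\Bigl\lceil\frac K{w(B-1)}\Bigr\rceil,\quad
s:=\Bigl\lceil\Bigl(\frac T{K\kappa\log^3T}\Bigr)^{2/3}\Bigr\rceil,\quad
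n:=s\lceil\log(2T)\rceil,\quad q:=32d\lceil\log T\rceil .
\]
Split the arms into groups of at most $d$ arms, and distribute them over at most $B-1$ batches with at most $w$ groups each. Every arm is pulled $2nq$ times in its batch. Using the seed, \emph{mark} each arrival independently with probability $p:=1/(8nd)$.

Each group has one counter. At a marked arrival from the group, the counter abandons its current arm and starts summing the rewards of the arriving arm, including the current one. If it collects $n$ rewards before the group's next mark, their mean becomes a score for that arm.

\subsection{Algorithm Analysis}

\begin{formalupper}[Formal]
Assume \eqref{eq:regime}. Algorithms P, R and O use a static grid of $B$ batches and at most $W$ bits. On every instance with rewards in $[0,1]$, the expected regret is
\begin{enumerate}
\item[(a)] $O((KT^2\log\kappa)^{1/3})$ for Algorithm P in planned order;
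\item[(b)] $O((KT^2\kappa\log T)^{1/3})$ for Algorithm R in random order;
\item[(c)] $O((KT^2\kappa)^{1/3}\log T)$ for Algorithm O under every oblivious rule.
\end{enumerate}
\end{formalupper}

\begin{lemma}[Space and schedule]\label{lem:resources}
Each algorithm uses at most $W$ bits, and explores for at most $B-1$ batches and at most $T/2$ rounds.
\end{lemma}

\begin{proof}
The position in each schedule is a function of the clock and needs no memory.

Algorithm P stores $O(1)$ counters and arm names, together with the delegates of one block. A block has at most $3W/\kappa+1$ groups, and each delegate takes one of $g+1$ values. The total is $O(W(\log\kappa)/\kappa+\log T)$ bits, which is at most $W$ for large $C_0$.

For each active group, Algorithm R stores two counters and $O(\log g)$ pending winners of $\log_2g$ bits each. This is $O(\log T)$ bits, because $g=O(\log K)$. For each group, Algorithm O stores an arm name, a sum and a count. Including the best score, both algorithms use at most $C_1w\log T\le W$ bits, for a universal $C_1$.

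The batch counts hold by construction. We have $V=O(\kappa\log T)$ and $d=O(\kappa\log T)$. The three exploration phases last $O(Ks\log K)$, $2sKV$ and $2Knq$ rounds, each with its own value of $s$. By \eqref{eq:size}, each of these is $O(T^{8/9}\log T)$, and so is at most $T/2$.
\end{proof}

\begin{lemma}[Choosing an empirical leader]\label{lem:leader}
Suppose that each of at most $k$ candidates is estimated by an average of at least $s\log(2k)$ independent samples in $[0,1]$. Then the mean of the empirical leader falls short of the best candidate's mean by at most $\sqrt{2/s}$ in expectation.
\end{lemma}

\begin{proof}
The shortfall is at most twice the largest absolute estimation error. By Hoeffding's lemma and the sub-Gaussian maximal inequality, that error has expectation at most $\sqrt{1/(2s)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:resources}, only the regret remains to be bounded. Fix a best arm $a^\star$.

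\paragraph{(a) Planned order.}
By \eqref{eq:size}, $s\ge T^{2/9}$. So all pilot and screening estimates are within $\eta$ of their means, except with probability at most $4Ke^{-2s\eta^2}\le1/T$. The exceptional event contributes $O(1)$ to the regret. Outside it, $|\widehat\mu^\circ-\mu^\star|\le\eta$, and every delegate has gap at most $4\eta$. The leader of the group of $a^\star$ also has empirical mean at least $\mu^\star-\eta\ge\widehat\mu^\circ-2\eta$, so it becomes a delegate.

The pilot and screening pulls cost $O(Ks\log\kappa)$. The scoring pulls cost at most $4\eta Ks\lceil\log(2K)\rceil=O(Ks)$. Apply Lemma~\ref{lem:leader} once to the group of $a^\star$, and once to the delegates, conditionally on their identities. The final arm then has expected gap at most $2\sqrt{2/s}+1/T$. The total regret is
\[
O\bigl(Ks\log\kappa+T/\sqrt s\bigr)=O\bigl((KT^2\log\kappa)^{1/3}\bigr).
\]

\paragraph{(b) Random order.}
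The number of arrivals of an arm in a segment of its batch is hypergeometric with mean $2s$. Chernoff's bound applies to sampling without replacement \cite[Theorem~4]{Hoe63}, so this number is below $s$ with probability at most $e^{-s/4}$. There are $KV\le T$ such arm--segment pairs, and $s=\Omega(T^{2/9})$ by \eqref{eq:size}. So with probability at least $1-1/T$, no reward is ever missing.

Condition on permutations with this property. They are independent of the rewards, so every match and every score uses fresh independent samples. In a match at height $r$, each estimate has expected absolute error at most $1/(2r^2\sqrt s)$. The winner's mean thus falls short of the better contestant's mean by at most $1/(r^2\sqrt s)$ in expectation. Summing along the path from $a^\star$ to the root, the champion of its group has expected gap at most $\pi^2/(6\sqrt s)$.

No tournament uses a scoring reward. Lemma~\ref{lem:leader} therefore applies conditionally on the champions, and adds $\sqrt{2/s}$ to the gap. The regret is at most
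\[
2sKV+\frac{4T}{\sqrt s}+1=O\bigl((KT^2V)^{1/3}\bigr)=O\bigl((KT^2\kappa\log T)^{1/3}\bigr).
\]

\paragraph{(c) Oblivious rules.}
The exploration plans are deterministic. Their return orders are therefore independent of the rewards and the marks, and we condition on these orders.

Divide the arrivals of $a^\star$ into $q$ consecutive runs of $2n$ arrivals. The runs span disjoint intervals of the stream. The group of $a^\star$ has at most $2nqd$ arrivals in all, so at least $q/2$ of these intervals contain at most $4nd$ of them. Consider such an interval, and the event that exactly one of the group's arrivals in it is marked and that this arrival is among the first $n$ of the run. On this event $a^\star$ receives a score. Its probability is at least $np(1-p)^{4nd}\ge1/(16d)$.

These events are independent across intervals. So $a^\star$ receives a score with probability at least $1-e^{-q/(32d)}\ge1-1/T$. The orders and the marks determine which rewards enter each score, and there are at most $T$ scores. By Lemma~\ref{lem:leader}, the regret is at most
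\[
2Knq+T\sqrt{2/s}+1=O\bigl(Ks\kappa\log^3T+T/\sqrt s\bigr)=O\bigl((KT^2\kappa)^{1/3}\log T\bigr).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The threshold $BW\approx K$ of \cite{HLZH26} is the same for every return order, up to polylogarithmic factors. The cost of falling below it depends strongly on the order. A shortfall by a factor $\kappa$ enters the regret as $(\log\kappa)^{1/3}$ in planned order and as $\kappa^{1/3}$ in random order, and in sorted order it makes the regret linear. For a learner with little memory, the order of its feedback is thus a resource alongside space and adaptivity.

We have not determined the rates up to constants for horizons shorter than $K^3$, or in the polylogarithmic range of $BW$ between \eqref{eq:regime} and Remark~\ref{rem:above}. It is also open how the regret moves from the planned-order rate to the random-order rate when each result can be displaced by only a bounded number of positions.

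\end{document}
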